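\documentclass[smallextended,envcountsect]{svjour3}
\usepackage{amsmath,amsfonts,amssymb}
\smartqed

\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\VI}{VI}
\DeclareMathOperator{\VVI}{VVI}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Degree-free bounds for the number of solution components of globally monotone polynomial vector variational inequalities over polyhedra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Degree-free bounds for the number of solution components}
\institute{}
\maketitle

\begin{abstract}
Consider a vector variational inequality given by $p$ linear constraints and by $m$ polynomial operators which are monotone on the whole of $\R^n$. We prove that its Pareto solution set and its weak Pareto solution set have at most $(2^{p+3}n+m+1)^{m-1}$ connected components, whatever the degrees of the operators. For fixed $m$ and $p$ the order $n^{m-1}$ is optimal, and for unconstrained bicriteria problems the exact maximum is $2\lfloor n/2\rfloor+1$. These results hold for a wider class of continuous monotone operators, which need not be semi-algebraic. Among the classes of continuous monotone operators that contain the affine ones and are closed under sums and affine substitutions, it is the largest one admitting a bound in terms of $m$, $n$ and $p$. No degree-free bound exists if the operators are monotone only on the constraint set, if a convex quadratic constraint is allowed, or if the number of components is replaced by the first Betti number.
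\end{abstract}

\section{Introduction}

\textit{Vector variational inequalities} go back to Giannessi \cite{G80}. Their solution sets describe the efficient solutions of convex and of linear fractional vector optimization problems, and this has motivated the study of their topology. Yen and Yao \cite{YY11} showed that the solution sets of a monotone affine problem with a compact constraint set are connected, and they asked how many components can occur in general. For monotone problems over polyhedra, every component of a disconnected solution set is unbounded \cite{H18b}.

Huong, Yao and Yen \cite{HYY16,HYY17} used semi-algebraic geometry to prove that polynomial problems have finitely many solution components, and Hieu \cite{H20} removed their constraint qualification. Explicit estimates were given in \cite{H16}. For affine problems with $m$ criteria, $n$ variables and $p$ constraints they yield the bound $2\cdot 3^{2m+2n+3p+1}$. Our starting point is Hieu's paper \cite{H18}, where the roots of a Pfaffian are used to cut the set of weights into intervals. For even $n$, it is shown there that a nondegenerate unconstrained bicriteria skew-symmetric affine problem has at most $n+1$ components, and that $n/2+1$ components can occur.

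Without monotonicity, an estimate for polynomial problems has to grow with the degree, as the case $m=n=1$ already shows. One situation in which the degree plays no role was found recently: the weak Pareto solution set of a convex polynomial vector optimization problem is connected \cite{H26}. The operators are then gradients, so the skew-symmetric parts that create the components in \cite{H18} are absent.

We prove that \textit{monotonicity on $\R^n$ is enough to eliminate the degree}. If the constraint set $K$ is a polyhedron and $\nu(K)$ is the sum of the dimensions of its unbounded faces, then each solution set has at most
$$(8\nu(K)+m+1)^{m-1}\le (2^{p+3}n+m+1)^{m-1}$$
components (Theorem \ref{main}). For fixed $m$ and $p$ this has the optimal order in $n$ (Theorem \ref{lower}). For $m=2$ and $p=0$ the exact maximum is $2\lfloor n/2\rfloor+1$ (Theorem \ref{exact}).

The operators need not even be polynomial. We only use that none of the functions $t\mapsto\langle F_i(a+tu),u\rangle$ has a horizontal asymptote unless it is constant. This property is also necessary, in the following sense. In a class of continuous monotone operators which contains the affine ones and is closed under sums and affine substitutions, the number of components is bounded in terms of $m,n,p$ if and only if all members have the property (Theorem \ref{converse}).

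As in \cite{H18}, the proof decomposes the set of weights. We attach an affine model to each operator and replace the roots of the Pfaffian by the rank strata of one matrix, built from the models and the unbounded faces of $K$. Tikhonov regularization shows that the solutions of the nonlinear problem over a connected stratum form a connected set. Real algebraic geometry is then applied to this matrix alone. The affine model is an operator counterpart of the decomposition of a convex polynomial into a linear part and a coercive part; see \cite{AT03,BK02} and, for a quantitative form, \cite{SSW25}.

The tools we need are recalled in Section 2, and the upper estimate is proved in Section 3. Section 4 contains the lower estimate and the exact values. In Section 5 we examine the assumptions.

\section{Preliminaries}

Let $K\subset\R^n$ be nonempty, closed and convex, and let $0^+K$ be its recession cone. For $F:\R^n\to\R^n$, the problem $\VI(F,K)$ asks for a point $x\in K$ with
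$$\langle F(x),z-x\rangle\ge 0\quad\forall z\in K.$$
Unless a smaller set is named, \textit{monotone} means that $\langle F(x)-F(z),x-z\rangle\ge0$ for all $x,z\in\R^n$. If $F$ is continuous and monotone, then the solution set of $\VI(F,K)$ is convex, and $\VI(F+\varepsilon I,K)$ has exactly one solution for each $\varepsilon>0$; see \cite[Section 2.3]{FP03}.

Let $(\VVI)$ denote the vector variational inequality given by $K$ and by continuous operators $F_1,\dots,F_m$. A point $x\in K$ is a \textit{Pareto solution} if there is no $z\in K$ such that
$$\big(\langle F_1(x),x-z\rangle,\dots,\langle F_m(x),x-z\rangle\big)\in\R^m_+\setminus\{0\}.$$
\textit{Weak Pareto solutions} are defined in the same way, with the interior of $\R^m_+$ on the right-hand side. The two solution sets are written $\Sol(\VVI)$ and $\Sol^w(\VVI)$.

Let $\Delta_m=\{\xi\in\R^m_+:\sum_i\xi_i=1\}$, and let $\ri$ denote the relative interior. For $\xi\in\Delta_m$ put $F_\xi=\sum_i\xi_iF_i$, and let $\Phi(\xi)$ be the solution set of $\VI(F_\xi,K)$. The multifunction $\Phi$ has a closed graph. We write $\Phi(S)=\bigcup_{\xi\in S}\Phi(\xi)$.

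\begin{theorem}\label{scal}{\rm (see \cite{LKLY98,LY01})}
One has
$$\Phi(\ri\Delta_m)\subset\Sol(\VVI)\subset\Sol^w(\VVI)=\Phi(\Delta_m).$$
If $K$ is a polyhedron, then $\Sol(\VVI)=\Phi(\ri\Delta_m)$.
\end{theorem}

A family of operators depending affinely on a parameter in an $(m-1)$-simplex is the family $F_\xi$ of a problem with $m$ criteria, namely the operators at the vertices. Our examples will be described in this way.

The number of connected components of a set $X$ is denoted by $\chi(X)$.

\begin{theorem}\label{milnor}{\rm (see \cite[Theorem 3]{M64})}
Let $X\subset\R^k$ be defined by polynomial inequalities $f_1\ge0,\dots,f_l\ge0$ with $\sum_j\deg f_j\le D$. Then
$$\chi(X)\le\tfrac12(D+2)(D+1)^{k-1}\le(D+1)^k.$$
\end{theorem}

A square matrix $M$, not necessarily symmetric, is \textit{positive semidefinite} if $\langle Mu,u\rangle\ge0$ for all $u$. In this case $\langle Mu,u\rangle=0$ implies $M^Tu=-Mu$. Hence $\ker M=\ker M^T$, and the range of $M$ is $(\ker M)^\perp$.

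If $F$ is monotone, then every function $t\mapsto\langle F(a+tu),u\rangle$ is nondecreasing.

\begin{definition}
A continuous monotone operator $F:\R^n\to\R^n$ is \textit{asymptote-free} if, for all $a,u\in\R^n$, the function $t\mapsto\langle F(a+tu),u\rangle$ is either constant on $\R$ or unbounded from above.
\end{definition}

\begin{remark}\label{class}
Every monotone polynomial operator is asymptote-free, because a nondecreasing polynomial that is bounded from above is constant. So is every continuous strongly monotone operator. The property is preserved by sums and by the \textit{affine substitutions} $F\mapsto A^TF(A\,\cdot+a)$, where $A$ is any matrix with $n$ rows.
\end{remark}

\section{A degree-free upper estimate}

\subsection{Affine models}

\begin{definition}
Let $F$ be continuous and monotone. A pair $(M,q)$, with $M$ positive semidefinite and $q\in\R^n$, is a \textit{model} of $F$ if the following conditions hold for every $u\in\R^n$.
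\begin{itemize}
\item[(M1)] If $t\mapsto\langle F(a+tu),u\rangle$ is bounded from above for some $a$, then $\langle Mu,u\rangle=0$.
\item[(M2)] If $\langle Mu,u\rangle=0$, then $F(x+u)=F(x)+Mu$ and $\langle F(x),u\rangle=\langle Mx+q,u\rangle$ for all $x$.
\end{itemize}
\end{definition}

For instance, $(M,q)$ is a model of the monotone affine operator $Mx+q$.

\begin{lemma}\label{model}
Every asymptote-free operator has a model. If $(M_i,q_i)$ is a model of $F_i$ for $i=1,\dots,m$, and $\xi\in\Delta_m$, then $(M_\xi,q_\xi):=\sum_i\xi_i(M_i,q_i)$ is a model of $F_\xi$.
\end{lemma}

\begin{proof}
Let $F$ be asymptote-free. Let $V$ be the set of all $u$ for which there is $w\in\R^n$ with
\begin{equation}\label{V}
F(x+tu)=F(x)+tw,\qquad \langle F(x),u\rangle=\langle F(0),u\rangle-\langle w,x\rangle
\end{equation}
for all $x\in\R^n$ and $t\in\R$. Then $V$ is a subspace and $w=w(u)$ is linear in $u$. Computing $\langle F(u),u\rangle$ from both identities gives $\langle w(u),u\rangle=0$.

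\smallskip
\noindent\textsc{Claim.} \textit{If $t\mapsto\langle F(a+tu),u\rangle$ is bounded from above, then $u\in V$.}
\smallskip

By assumption, $g(x):=\langle F(x),u\rangle$ has a constant value $c$ on $a+\R u$. Monotonicity at the points $a+y$ and $a+tu$ gives
\begin{equation}\label{growth}
\langle F(a+tu),y\rangle\le\langle F(a+y),y\rangle+t\,(c-g(a+y))\quad\forall y,\ \forall t.
\end{equation}
Taking for $y$ the unit coordinate vectors and their opposites, we see that $F(a+tu)/t$ is bounded for $|t|\ge1$. Let $w^+$ and $w^-$ be cluster points of this quotient as $t\to+\infty$ and $t\to-\infty$. By \eqref{growth},
$$\langle w^+,y\rangle\le c-g(a+y)\le\langle w^-,y\rangle\quad\forall y.$$
Hence $w^+=w^-=:w$ and $g(a+y)=c-\langle w,y\rangle$. This gives the second identity in \eqref{V}, and also $\langle w,u\rangle=0$. Consequently, for all $x,y,t$ and all $s>0$,
$$0\le\langle F(x+tu)-F(x+sy),tu-sy\rangle=s\,\langle tw-F(x+tu)+F(x+sy),y\rangle.$$
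Divide by $s$ and let $s\to0$. Since $y$ is arbitrary, the first identity in \eqref{V} follows, and the claim is proved.

\smallskip
Let $P$ be the orthogonal projector onto $V$, and put $Wx=w(Px)$. The matrix $PW$ is skew-symmetric, and therefore so is
$$S:=W-W^T(I-P)=PW+(I-P)W-\big((I-P)W\big)^T.$$
Put $M=S+I-P$ and $q=F(0)$. Then $\langle Mu,u\rangle=\|u-Pu\|^2$, and $Mu=w(u)=-M^Tu$ for $u\in V$. Thus (M1) follows from the claim and (M2) from \eqref{V}.

For the second assertion, observe that if a sum of nondecreasing functions is bounded from above, then so is each summand. Also, $\langle M_\xi u,u\rangle=0$ if and only if $\langle M_iu,u\rangle=0$ whenever $\xi_i>0$. So (M1) and (M2) pass to $F_\xi$. \qed
\end{proof}

In the rest of this section, $F_1,\dots,F_m$ are asymptote-free operators with fixed models $(M_i,q_i)$.

\subsection{Unconstrained problems}

The zeros of a perturbed operator can escape to infinity only along the kernel of the model.

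\begin{lemma}\label{escape}
Let $(M,q)$ be a model of $F$, let $c\in\R^n$, and let $H_k$ be monotone operators converging pointwise to $F+c$. If $H_k(y_k)=0$, $\|y_k\|\to\infty$ and $y_k/\|y_k\|\to v$, then $v\in\ker M$.
\end{lemma}

\begin{proof}
For every $z$ we have $\langle H_k(z),y_k-z\rangle\le0$, whence $\langle F(z)+c,v\rangle\le0$. By (M1) and (M2), the affine function $z\mapsto\langle Mz+q,v\rangle$ is bounded from above. So $v\in\ker M^T=\ker M$. \qed
\end{proof}

Let $\Pi$ be the orthogonal projector onto $\ker M$. We call $d=-\Pi q$ the \textit{defect} of the model $(M,q)$. Since $(\ker M)^\perp$ is the range of $M$,
\begin{equation}\label{defect}
d=0\iff\rank\,[M\,|\,q]=\rank M.
\end{equation}

\begin{lemma}\label{free}
Let $(M,q)$ be a model of $F$, with defect $d$.
\begin{itemize}
\item[\rm(a)] There is $y\in(\ker M)^\perp$ with $F(y)=-d$. The operator $F$ has a zero if and only if $d=0$.
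\item[\rm(b)] If $y$ is as in {\rm(a)}, $\varepsilon>0$ and $F(x_\varepsilon)+\varepsilon x_\varepsilon=0$, then $\|x_\varepsilon-d/\varepsilon\|\le\|y\|$.
\item[\rm(c)] Let $d(\xi)$ be the defect of $(M_\xi,q_\xi)$, and let $y(\xi)$ be chosen for $F_\xi$ as in {\rm(a)}. If $\xi^k\to\xi$ in $\Delta_m$ and $\rank M_{\xi^k}=\rank M_\xi$ for all $k$, then $d(\xi^k)\to d(\xi)$ and the sequence $y(\xi^k)$ is bounded.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By (M2), $F$ is invariant under translations by $\ker M$, and $\Pi F(x)=-d$ for all $x$. In particular, $F$ has no zero if $d\neq0$. Let $x_\varepsilon$ be the zero of $F+\varepsilon I$. Then $\varepsilon\Pi x_\varepsilon=d$, so $y_\varepsilon:=x_\varepsilon-d/\varepsilon$ lies in $(\ker M)^\perp$ and satisfies
$$F(y_\varepsilon)+d+\varepsilon y_\varepsilon=0.$$
If $y_\varepsilon$ were unbounded as $\varepsilon\to0$, Lemma \ref{escape} would produce a unit vector in $\ker M\cap(\ker M)^\perp$. Hence $y_\varepsilon$ has a cluster point $y$, and $F(y)=-d$.

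(b) We have $0\le\langle F(y_\varepsilon)-F(y),y_\varepsilon-y\rangle=-\varepsilon\langle y_\varepsilon,y_\varepsilon-y\rangle$. Thus $\|y_\varepsilon\|\le\|y\|$.

(c) Since the ranks are equal, the projectors $\Pi_k$ onto $\ker M_{\xi^k}$ converge to the projector $\Pi$ onto $\ker M_\xi$. So $d(\xi^k)\to d(\xi)$. Suppose that $\|y(\xi^k)\|\to\infty$ and $y(\xi^k)/\|y(\xi^k)\|\to v$ along a subsequence. From $\Pi_ky(\xi^k)=0$ we get $\Pi v=0$. Lemma \ref{escape}, applied to $H_k=F_{\xi^k}+d(\xi^k)$, gives $\Pi v=v$. This contradicts $\|v\|=1$. \qed
\end{proof}

\subsection{Constrained problems}

Let $K$ be a nonempty polyhedron. Its faces are understood to be nonempty, and $K$ itself is one of them. Put
$$\nu(K)=\sum\{\dim E:\ E\text{ is an unbounded face of }K\}.$$
If $K$ is given by $p$ linear inequalities, then each face is obtained by turning at most $n$ of them into equations. Hence
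\begin{equation}\label{nu}
\nu(K)\le n\min\{2^p,(p+1)^n\}.
\end{equation}

Write the affine hull of an unbounded face $E$ as $\{a_E+U_Ez:z\in\R^{\dim E}\}$, where $U_E^TU_E=I$ and $U_E^Ta_E=0$. For an operator $F$ with a model $(M,q)$, define
$$F^E(z)=U_E^TF(a_E+U_Ez),\quad M^E=U_E^TMU_E,\quad q^E=U_E^T(Ma_E+q).$$
Applying (M1) and (M2) to vectors of the form $U_Ev$, one sees that $(M^E,q^E)$ is a model of $F^E$. Let $d^E$ be its defect, and let $y^E$ be a point given by Lemma \ref{free}(a) for $F^E$.

\begin{lemma}\label{alt}
If $F$ has a model, then $K$ has a face $E$ for which one of the following statements holds.
\begin{itemize}
\item[\rm(i)] $E$ is bounded and contains a solution of $\VI(F,K)$.
\item[\rm(ii)] $E$ is unbounded and $\VI(F,K)$ has a solution of norm at most $\|a_E\|+\|y^E\|$.
\item[\rm(iii)] $E$ is unbounded and the vector $u=U_Ed^E$ satisfies
\begin{equation}\label{obst}
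u\neq0,\qquad u\in0^+K,\qquad\langle F(z),u\rangle\le-\|u\|^2\quad\forall z\in K.
\end{equation}
\end{itemize}
If some $u$ satisfies \eqref{obst}, then $\VI(F,K)$ has no solution.
\end{lemma}

\begin{proof}
Let $x_\varepsilon$ be the solution of $\VI(F+\varepsilon I,K)$. The relative interiors of the finitely many faces cover $K$. So there are a face $E$ and a sequence $\varepsilon\to0$ along which $x_\varepsilon\in\ri E$. All limits below are taken along this sequence. Every cluster point of $x_\varepsilon$ solves $\VI(F,K)$, so (i) holds if $E$ is bounded.

Let $E$ be unbounded, and write $x_\varepsilon=a_E+U_Ez_\varepsilon$. Since $x_\varepsilon\in\ri E$, we have $U_E^T(F(x_\varepsilon)+\varepsilon x_\varepsilon)=0$, that is, $F^E(z_\varepsilon)+\varepsilon z_\varepsilon=0$. By Lemma \ref{free}(b),
$$\|z_\varepsilon-d^E/\varepsilon\|\le\|y^E\|.$$
If $d^E=0$, this gives (ii). Otherwise $\varepsilon x_\varepsilon\to u=U_Ed^E\ne0$, and so $u\in0^+K$. For $z\in K$,
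$$\langle F(z),z-x_\varepsilon\rangle\ge\langle F(x_\varepsilon),z-x_\varepsilon\rangle\ge\varepsilon\langle x_\varepsilon,x_\varepsilon-z\rangle.$$
Multiplying by $\varepsilon$ and passing to the limit, we obtain \eqref{obst}.

Finally, a solution $x$ satisfies $\langle F(x),u\rangle\ge0$ for all $u\in0^+K$, which is incompatible with \eqref{obst}. \qed
\end{proof}

Let $B(\xi)$ be the block diagonal matrix whose blocks are
$$M^E_\xi\quad\text{and}\quad[M^E_\xi\,|\,q^E_\xi],\qquad E\text{ an unbounded face of }K.$$
It has $2\nu(K)$ rows, and its entries are linear in $\xi$. If $K$ is bounded, then $B(\xi)$ is empty and has rank zero. Although $B$ depends only on the models, it controls the connectedness of the solution sets of the nonlinear problem.

\begin{proposition}\label{cell}
Let $S\subset\Delta_m$ be a connected set on which $\rank B(\xi)$ is constant. Then $\Phi(S)$ is empty or connected.
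\end{proposition}

\begin{proof}
The ranks of the blocks are lower semicontinuous and their sum is constant on $S$. So each of them is locally constant, hence constant, on $S$. Let $E$ be an unbounded face. By \eqref{defect} and Lemma \ref{free}(c), applied to the operators $F_i^E$, the defect $d^E(\xi)$ is continuous on $S$ and vanishes either everywhere or nowhere on $S$.

\smallskip
\noindent\textsc{Claim.} \textit{Let $\xi^k\to\xi$ in $S$. After passing to a subsequence, either there are points $x_k\in\Phi(\xi^k)$ converging to a point of $\Phi(\xi)$, or $\Phi(\xi)$ and all the sets $\Phi(\xi^k)$ are empty.}
\smallskip

We may assume that Lemma \ref{alt} gives the same face $E$ and the same statement for all the operators $F_{\xi^k}$. In cases (i) and (ii) there is a bounded sequence $x_k\in\Phi(\xi^k)$; in case (ii) this follows from Lemma \ref{free}(c). Since the graph of $\Phi$ is closed, the first alternative holds. In case (iii) the sets $\Phi(\xi^k)$ are empty, and $U_Ed^E(\xi^k)\to U_Ed^E(\xi)\ne0$. The other two conditions in \eqref{obst} pass to the limit, so $\Phi(\xi)=\emptyset$. This proves the claim.

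\smallskip
By the claim, the set $\{\xi\in S:\Phi(\xi)=\emptyset\}$ and its complement are both closed in $S$. So we may assume that $\Phi(\xi)\neq\emptyset$ for all $\xi\in S$.

The rest is the usual argument for multifunctions with connected values (cf. \cite{W83}). Let $\Phi(S)$ be the union of two disjoint relatively closed sets $X_1$ and $X_2$. The sets $\Phi(\xi)$ are convex, so $S$ is the disjoint union of the sets $S_j=\{\xi\in S:\Phi(\xi)\subset X_j\}$. If $\xi^k\in S_j$ and $\xi^k\to\xi\in S$, then $\Phi(\xi)$ meets $X_j$ by the claim, and so $\xi\in S_j$. Thus $S_1$ and $S_2$ are closed in $S$. One of them is empty, and so is the corresponding set $X_j$. \qed
\end{proof}

For $X\subset\Delta_m$, a \textit{rank cell} of a matrix function $B$ in $X$ is a connected component of one of the sets $\{\xi\in X:\rank B(\xi)=r\}$. Counting the cells separately for each $r$ would cost an extra factor of the size of $B$. The next lemma counts all ranks at once.

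\begin{lemma}\label{count}
Let $m\ge2$, and let $B(\xi)$ be any matrix with $s\ge1$ rows whose entries are affine in $\xi$. For $X=\Delta_m$ and for $X=\ri\Delta_m$, the number of rank cells of $B$ in $X$ is at most $(4s+m+1)^{m-1}$.
\end{lemma}

\begin{proof}
Let $\xi^1,\dots,\xi^N$ lie in distinct rank cells. Choose $\tau\ge0$ such that the simplex $\Sigma=\{\xi\in\Delta_m:\xi_i\ge\tau\ \forall i\}$ contains these points and is contained in $X$. Let $\lambda_1(\xi)\ge\dots\ge\lambda_s(\xi)\ge0$ be the eigenvalues of $W(\xi)=B(\xi)B(\xi)^T$. For $\varepsilon\ge0$ put
$$\rho_\varepsilon(\xi)=\sum_{j:\ \lambda_j(\xi)>0}\frac{\lambda_j(\xi)}{(\lambda_j(\xi)+\varepsilon)^2},\qquad T_\varepsilon=\{\xi\in\Sigma:\rho_\varepsilon(\xi)\le R\},$$
where $R>0$ is so large that $\xi^1,\dots,\xi^N\in T_0$.

For $\varepsilon>0$ the function $\rho_\varepsilon$ is continuous, and it increases to $\rho_0$ as $\varepsilon\downarrow0$. So the compact sets $T_\varepsilon$ decrease to $T_0$. On $T_0$, each eigenvalue is either zero or at least $1/R$. Hence $\rank B$ is locally constant on $T_0$, and the points $\xi^i$ lie in distinct components of $T_0$. A decreasing intersection of compact connected sets is connected. Therefore these points lie in distinct components of $T_\varepsilon$ for some $\varepsilon>0$.

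For this $\varepsilon$ we have $\rho_\varepsilon=\tr\big(W(W+\varepsilon I)^{-2}\big)$. So, in the affine hull of $\Delta_m$, the set $T_\varepsilon$ is defined by $m$ linear inequalities and by
$$R\,\big(\det(W+\varepsilon I)\big)^2-\tr\big(W(\adj(W+\varepsilon I))^2\big)\ge0,$$
where $\adj$ is the adjugate. The last polynomial has degree at most $4s$. Theorem \ref{milnor} gives $N\le\chi(T_\varepsilon)\le(4s+m+1)^{m-1}$. \qed
\end{proof}

\begin{theorem}\label{main}
Let $K\subset\R^n$ be a nonempty polyhedron given by $p$ linear inequalities. Let $F_1,\dots,F_m$ be asymptote-free, for instance polynomial operators of any degrees that are monotone on $\R^n$. Then
\begin{align*}
\max\{\chi(\Sol(\VVI)),\chi(\Sol^w(\VVI))\}&\le(8\nu(K)+m+1)^{m-1}\\
&\le(2^{p+3}n+m+1)^{m-1}.
\end{align*}
\end{theorem}

\begin{proof}
By Theorem \ref{scal}, each solution set is the union of the sets $\Phi(S)$, where $S$ runs over the rank cells of $B$ in $\ri\Delta_m$ or in $\Delta_m$. By Proposition \ref{cell}, it has no more components than there are cells. If $m=1$ or $\nu(K)=0$, there is one cell. Otherwise we apply Lemma \ref{count} with $s=2\nu(K)$. The second inequality follows from \eqref{nu}. \qed
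\end{proof}

\begin{remark}
For fixed $m$, the first estimate is polynomial in $n$ when $p$ is fixed, and polynomial in $p$ when $n$ is fixed, by \eqref{nu}. The bound $2\cdot3^{2m+2n+3p+1}$ for affine problems is exponential in both cases, although it can be smaller than ours when $m$ is large. We do not claim that the dependence on $m$ or on $p$ in Theorem \ref{main} is optimal.
\end{remark}

\section{The maximal number of connected components}

Consider the problems with $m$ criteria, $n$ variables and at most $p$ linear constraints. As in \cite{H18}, let $\chi(m,n,p)$ and $\chi^w(m,n,p)$ be the largest numbers of components of the Pareto and of the weak Pareto solution set when the operators are monotone and affine. Let $\chi_*(m,n,p)$ and $\chi^w_*(m,n,p)$ be the corresponding numbers for asymptote-free operators. They are finite by Theorem \ref{main}. For every $D\ge1$, the maxima for monotone polynomial operators of degree at most $D$ lie between the unstarred and the starred numbers.

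\begin{theorem}\label{lower}
For $m\ge2$, $n\ge1$ and $p\ge0$, each of the four numbers just defined lies between
$$\sum_{j=0}^{m-1}2^j\binom{\lfloor n/2\rfloor}{j}\qquad\text{and}\qquad(2^{p+3}n+m+1)^{m-1}.$$
In particular, for fixed $m$ and $p$, all of them have the exact order $n^{m-1}$ as $n\to\infty$.
\end{theorem}

\begin{proof}
By Theorem \ref{main}, it suffices to construct a suitable unconstrained monotone affine problem. Put $k=\lfloor n/2\rfloor$.

An arrangement of $k$ hyperplanes in general position cuts $\R^e$ into $f(k,e)=\sum_{j=0}^e2^j\binom kj$ relatively open cells of all dimensions (see \cite{B43}). Indeed, the last hyperplane splits into three pieces each of the $f(k-1,e-1)$ earlier cells that it meets, so $f(k,e)=f(k-1,e)+2f(k-1,e-1)$. Take $e=m-1$, and identify $\Delta_m$ with a simplex whose interior meets all cells. We obtain affine functions $\ell_1,\dots,\ell_k$ on $\Delta_m$ which have $f(k,m-1)$ distinct sign vectors on $\ri\Delta_m$.

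On $\R^{2k}$, with coordinates $(x_j,y_j)$, let $F_\xi$ have the components
$$\big(x_j-1+\ell_j(\xi)y_j,\ -\ell_j(\xi)x_j\big),\qquad j=1,\dots,k.$$
If $n$ is odd, add one variable and a zero component. These operators are monotone and affine, and they depend affinely on $\xi$.

The $j$-th pair of components vanishes only at $(0,1/\ell_j(\xi))$ if $\ell_j(\xi)\neq0$, and exactly on $\{1\}\times\R$ if $\ell_j(\xi)=0$. So $\Phi(\xi)$ is never empty. Choose $c>0$ with $|\ell_j|\le1/c$ on $\Delta_m$ for all $j$. According to the sign of $\ell_j(\xi)$, the pair $(x_j,y_j)$ of a point of $\Phi(\xi)$ lies in one of the disjoint closed sets
$$\{0\}\times(-\infty,-c],\qquad\{1\}\times\R,\qquad\{0\}\times[c,+\infty).$$
Hence weights with distinct sign vectors give solutions in distinct components of either solution set. \qed
\end{proof}

For unconstrained bicriteria problems the lower estimate is exact.

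\begin{theorem}\label{exact}
For every $n\ge1$,
$$\chi(2,n,0)=\chi^w(2,n,0)=\chi_*(2,n,0)=\chi^w_*(2,n,0)=2\lfloor n/2\rfloor+1.$$
\end{theorem}

\begin{proof}
By Theorem \ref{lower}, only the upper estimate for asymptote-free operators is needed. Relabel the criteria as $F_0,F_1$. For $t\in[0,1]$, let $F_t=(1-t)F_0+tF_1$, with the model $(M_t,q_t)$ from Lemma \ref{model} and the zero set $\Phi(t)$. Let $r$ and $r'$ be the maximal ranks of $M_t$ and of $[M_t\,|\,q_t]$ on $[0,1]$. Then $r'\in\{r,r+1\}$.

\smallskip
\noindent\textsc{Case 1:} $r'=r+1$. Some minor of order $r+1\le n$ of $[M_t\,|\,q_t]$ is a nonzero polynomial in $t$. By \eqref{defect} and Lemma \ref{free}(a), it vanishes whenever $\Phi(t)\neq\emptyset$. So each solution set is a union of at most $n\le2\lfloor n/2\rfloor+1$ convex sets.

\smallskip
\noindent\textsc{Case 2:} $r'=r$. Let $\delta(t)$ be the sum of the principal minors of order $r$ of $M_t$, with $\delta=1$ if $r=0$. The matrix $M_t$ is invertible on its range $(\ker M_t)^\perp$, and its eigenvalues have nonnegative real parts. If $\rank M_t=r$, then $\delta(t)$ is the product of the nonzero eigenvalues, so $\delta(t)>0$. Otherwise $\delta(t)=0$.

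Suppose that $\delta$ has $k$ distinct zeros in $(0,1)$ and $l$ zeros in $\{0,1\}$. The former have even multiplicities, so
$$2k+l\le\deg\delta\le r\le n.$$
The other points of $[0,1]$ form $k+1$ intervals on which $M_t$ and $[M_t\,|\,q_t]$ both have rank $r$. By Proposition \ref{cell}, each interval has a connected image under $\Phi$. Each zero of $\delta$ contributes a convex set. Thus
$$\chi(\Sol(\VVI))\le2k+1,\qquad\chi(\Sol^w(\VVI))\le2k+l+1.$$
This is the required estimate, except for the weak Pareto solution set when $n$ is odd and $2k+l=n$.

In that situation $r=n$, $l=1$, and $\delta(t)=\det M_t$ has a simple zero at an endpoint, say at $t=0$. Then $\ker M_0=\R v$ for a unit vector $v$. In an orthonormal basis starting with $v$, the first row and the first column of $M_0$ vanish. So $\delta'(0)$ is a multiple of $\langle M_1v,v\rangle$, and hence $\langle M_1v,v\rangle\ne0$.

If $\Phi(0)=\emptyset$, we are done. Otherwise, by (M2), $\Phi(0)$ contains a line $x_0+\R v$. For small $t>0$ there is $x_t\in\Phi(t)$, by Lemma \ref{free}(a). Suppose that $\|x_t\|\to\infty$ along a sequence $t\to0$. By Lemma \ref{escape}, after passing to a subsequence and possibly changing the sign of $v$, we have $x_t/\|x_t\|\to v$. For $z\in x_0+\R v$,
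$$0\le\langle F_t(x_t)-F_t(z),x_t-z\rangle=-t\langle F_1(z),x_t-z\rangle.$$
So $\langle F_1(z),v\rangle\le0$ on this line, and (M1) gives $\langle M_1v,v\rangle=0$, a contradiction. Therefore $x_t$ has a cluster point in $\Phi(0)$. The set $\Phi(0)$ then lies in the same component as the image of the first interval, and $\chi(\Sol^w(\VVI))\le2k+1=n$. \qed
\end{proof}

Thus, for even $n$, the number $n+1$ of \cite[Theorem 3.1]{H18} is attained by monotone affine problems. In the skew-symmetric case, to which that theorem refers, the true value is the lower estimate of \cite[Theorem 3.2]{H18}.

\begin{proposition}
For unconstrained bicriteria affine problems with skew-symmetric matrices and $n\ge2$, the maximal number of components of either solution set is $\lfloor n/2\rfloor+1$.
\end{proposition}

\begin{proof}
For even $n$, both solution sets of the problem in \cite[Theorem 3.2]{H18} have $n/2+1$ components. For odd $n$, add one variable and a zero component. For the upper estimate we keep the notation of the preceding proof and take the operators as their own models. The number $r$ is even. Recall that a skew-symmetric matrix of rank $j$ has a nonsingular principal submatrix of order $j$.

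In Case 1, the skew-symmetric matrix
$$\begin{bmatrix}M_t&q_t\\-q_t^T&0\end{bmatrix}$$
has rank $r+2$ for some $t$. It has rank at most $r$ whenever $q_t$ lies in the range of $M_t$. So the weights with $\Phi(t)\ne\emptyset$ are roots of a nonzero Pfaffian of degree at most $r/2+1$.

In Case 2 we may assume $r>0$. Choose a principal submatrix $N_t$ of $M_t$, of order $r$, whose Pfaffian $f(t)$ is not identically zero. Let $c_t$ be the corresponding part of $q_t$. Every zero $t_0$ of $\delta$ in $[0,1]$ is a root of $f$, and $\deg f\le r/2$. In the count made above, $t_0$ adds at most two components, and at most one if $\Phi(t_0)=\emptyset$. So it suffices to show that $t_0$ adds none if it is a simple root of $f$ and $\Phi(t_0)\ne\emptyset$.

Since $\det N_t=f(t)^2$ has a double zero at $t_0$, the matrices $N_{t_0}$, $M_{t_0}$ and $[M_{t_0}\,|\,q_{t_0}]$ all have rank $r-2$. It follows that $c_{t_0}=-N_{t_0}z$ for some $z$. Also $\adj N_{t_0}=0$, so $N_t^{-1}=O(|t-t_0|^{-1})$. Hence
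$$-N_t^{-1}c_t=z-N_t^{-1}(c_t+N_tz)$$
stays bounded as $t\to t_0$. Completed by zeros, this vector belongs to $\Phi(t)$, because the $r$ selected rows span the row space of $[M_t\,|\,q_t]$. Thus $\Phi(t_0)$ and the images of the adjacent intervals lie in one component. \qed
\end{proof}

\section{The role of the assumptions}

Let $\mathcal C$ be a class of continuous monotone operators $\R^n\to\R^n$, where $n\ge1$ varies. We call $\mathcal C$ \textit{admissible} if it contains all monotone affine operators and is closed under sums and under the affine substitutions of Remark \ref{class}. The monotone polynomial operators form an admissible class, and so do the asymptote-free ones. The latter class is the largest for which a result like Theorem \ref{main} holds.

\begin{theorem}\label{converse}
For an admissible class $\mathcal C$, the following statements are equivalent.
\begin{itemize}
\item[\rm(a)] Every member of $\mathcal C$ is asymptote-free.
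\item[\rm(b)] For problems over polyhedra with operators in $\mathcal C$, the numbers of components of both solution sets are bounded by a function of $m$, $n$ and $p$.
\item[\rm(c)] For unconstrained bicriteria problems in $\R^5$ with operators in $\mathcal C$, the number $\min\{\chi(\Sol(\VVI)),\chi(\Sol^w(\VVI))\}$ is bounded.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem \ref{main} shows that (a) implies (b), and (b) clearly implies (c). Suppose that (a) fails. Then $\mathcal C$ contains a nonconstant function $h(s)=\langle F(a+su),u\rangle$ on $\R$ which is bounded from above. Adding a constant, we may assume that $\sup h=0$. Fix $\eta>0$ with $\inf h<-\eta$.

Given $N\ge2$, choose $0<t_1<s_1<t_2<\dots<s_{N-1}<t_N<1$, and put $c(t)=(1,t,t^2)$. Since the parabola is strictly convex, no $c(s_j)$ lies in the convex hull of the points $c(t_i)$. So the plane $\{x\in\R^3:x_1=1\}$ contains a two-dimensional convex polygon $Q$ such that $c(t_i)\in\ri Q$ for all $i$ and $c(s_j)\notin Q$ for all $j$. Let $b_1,\dots,b_L$ be its vertices. For $x\in\R^3$, $z,y\in\R$ and $t\in[0,1]$, put
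$$G(x)=\sum_{l=1}^Lh(\langle b_l,x\rangle)\,b_l,$$
$$F_t(x,z,y)=\big(G(x)+\eta\,(1,t,tz),\ \ y-\eta tx_3,\ \ t-z\big).$$
The operator $F_t$ is the sum of $(G,0,0)$ and a skew-symmetric affine operator, so it belongs to $\mathcal C$. It depends affinely on $t$, and its zeros are given by
$$z=t,\qquad y=\eta tx_3,\qquad G(x)=-\eta\,c(t).$$
Since $h\le0$, the last equation forces $c(t)$ to lie in the cone generated by $Q$, and hence in $Q$. So $\Phi(s_j)=\emptyset$.

Now write $c(t_i)=\sum_l\mu_lb_l$ with $0<\mu_l<1$, and let $H$ be a primitive of $h$. The derivative of $s\mapsto H(s)+\eta\mu_ls$ has a positive limit at $+\infty$ and a negative, possibly infinite, limit at $-\infty$. So this function is coercive. As the vectors $b_l$ span $\R^3$, the function
$$x\mapsto\sum_{l=1}^L\big(H(\langle b_l,x\rangle)+\eta\mu_l\langle b_l,x\rangle\big)$$
attains its minimum. At a minimizer, $G(x)+\eta c(t_i)=0$. So $\Phi(t_i)\neq\emptyset$.

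On either solution set, the coordinate $z$ therefore takes all the values $t_i$ and none of the values $s_j$. Both sets have at least $N$ components, and (c) fails. \qed
\end{proof}

We return to polynomial operators. In the following examples, $N\ge3$ is odd, $0<t_1<\dots<t_N<1$, and
$$g(x)=x+\eta\,(x-t_1)\cdots(x-t_N),$$
where $\eta>0$ is so small that $g'>0$ on $\R$. The fixed points of $g$ are $t_1,\dots,t_N$. The first two examples are parametric variants of Megiddo's feasible but unsolvable complementarity problem \cite{M77}.

\begin{example}
\textit{Monotonicity on $K$ is not enough.} Let $K=\{(x,z,\lambda,y)\in\R^4:\lambda\ge0\}$ and, for $t\in[0,1]$,
$$F_t=\big(g(x)-t+2\lambda(x-t),\ \ t\lambda+y,\ \ 2tx-x^2-tz,\ \ t-z\big).$$
The symmetric part of the Jacobian is ${\rm diag}(g'(x)+2\lambda,0,0,0)$, so $F_t$ is monotone on $K$. At a solution, the fourth component vanishes and the third is nonnegative. This gives $z=t$ and then $x=t$. The first component also vanishes, so $g(t)=t$. Both solution sets consist of the $N$ disjoint rays $\{(t_j,t_j,\lambda,-t_j\lambda):\lambda\ge0\}$, although $(m,n,p)=(2,4,1)$ is fixed.
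\end{example}

\begin{example}
\textit{One convex quadratic constraint destroys the bound.} Let $K=\{(x,s,z,\lambda,y)\in\R^5:s\ge x^2\}$ and, for $t\in[0,1]$,
$$F_t=\big(g(x)-t-2t\lambda,\ \ \lambda,\ \ t\lambda+y,\ \ 2tx-s-tz,\ \ t-z\big).$$
The symmetric part of the Jacobian is ${\rm diag}(g'(x),0,0,0,0)$, so $F_t$ is monotone on $\R^5$. At a solution, the last three components vanish. Hence $z=t$ and $x^2\le s=2tx-t^2$, so $x=t$ and $s=t^2$. The first two components must form a nonnegative multiple of $(-2t,1)$, which means that $\lambda\ge0$ and $g(t)=t$. By Theorem \ref{scal}, both solution sets again consist of $N$ disjoint rays. This contrasts with the gradient case in \cite{H26}, where convex polynomial constraints are allowed.
\end{example}

\begin{example}\label{betti}
\textit{The first Betti number has no degree-free bound.} On $K=\R^3$ consider the monotone operators
$$F_{s,t}(x,z,y)=\big(g(x)-t+sy,\ \ z-t-sy,\ \ s(z-x)\big),$$
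where $(s,t)$ runs over a triangle, so that $m=3$. Every zero satisfies $z=x$ or $z=g(x)$. Let $\Theta$ be the union of these two curves in the $(x,z)$-plane, and let $\Theta_0$ be its part over $[t_1,t_N]$.

The point $(x,g(x),1)$ is a zero for $(s,t)=(0,g(x))$. The point $(x,x,1)$ is a zero for $(s,t)=\frac12(x-g(x),x+g(x))$. Choose the triangle so that its interior contains these parameters for all $x\in[t_1,t_N]$. Then
$$\Theta_0\times\{1\}\subset\Sol(\VVI)\subset\Sol^w(\VVI)\subset\Theta\times\R.$$
The graph $\Theta_0\times\{1\}$ has $N-1$ independent cycles and is a retract of $\Theta\times\R$. So the first Betti number of each solution set is at least $N-1$.
\end{example}

Example \ref{betti} shows that nonlinear problems of a fixed size have infinitely many homotopy types. For the number of components, we do not know whether nonlinearity brings any gain. By Theorem \ref{exact}, it does not when $m=2$ and $p=0$.

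\begin{question}
Do the equalities $\chi_*(m,n,p)=\chi(m,n,p)$ and $\chi^w_*(m,n,p)=\chi^w(m,n,p)$ hold for all $m$, $n$ and $p$?
\end{question}

\begin{question}
For $m=3$, $p=0$ and even $n$, is the lower estimate $n^2/2+1$ of Theorem \ref{lower} exact?
\end{question}

\begin{thebibliography}{99}

\bibitem{AT03} Auslender, A., Teboulle, M.: Asymptotic Cones and Functions in Optimization and Variational Inequalities. Springer, New York (2003)

\bibitem{BK02} Belousov, E.G., Klatte, D.: A Frank--Wolfe type theorem for convex polynomial programs. Comput. Optim. Appl. \textbf{22}, 37--48 (2002)

\bibitem{B43} Buck, R.C.: Partition of space. Amer. Math. Monthly \textbf{50}, 541--544 (1943)

\bibitem{FP03} Facchinei, F., Pang, J.-S.: Finite-Dimensional Variational Inequalities and Complementarity Problems. Springer, New York (2003)

\bibitem{G80} Giannessi, F.: Theorems of alternative, quadratic programs and complementarity problems. In: Cottle, R.W., Giannessi, F., Lions, J.-L. (eds.) Variational Inequalities and Complementarity Problems, pp. 151--186. Wiley, New York (1980)

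\bibitem{H16} Hieu, V.T.: On the numbers of connected components in the solution sets of polynomial vector variational inequalities. Quoted from \cite{H18}

\bibitem{H18} Hieu, V.T.: Numbers of the connected components of the solution sets of monotone affine vector variational inequalities. arXiv:1803.00198 (2018)

\bibitem{H18b} Hieu, V.T.: Disconnectedness and unboundedness of the solution sets of monotone vector variational inequalities. arXiv:1804.01078 (2018)

\bibitem{H20} Hieu, V.T.: An application of the Tarski--Seidenberg theorem with quantifiers to vector variational inequalities. Minimax Theory Appl. \textbf{5}, 19--31 (2020)

\bibitem{H26} Hieu, V.T.: A connectedness result for convex polynomial multi-objective optimization without boundedness. arXiv:2610.01029 (2026)

\bibitem{HYY16} Huong, N.T.T., Yao, J.-C., Yen, N.D.: Polynomial vector variational inequalities under polynomial constraints and applications. SIAM J. Optim. \textbf{26}, 1060--1071 (2016)

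\bibitem{HYY17} Huong, N.T.T., Yao, J.-C., Yen, N.D.: Connectedness structure of the solution sets of vector variational inequalities. Optimization \textbf{66}, 889--901 (2017)

\bibitem{LKLY98} Lee, G.M., Kim, D.S., Lee, B.S., Yen, N.D.: Vector variational inequalities as a tool for studying vector optimization problems. Nonlinear Anal. \textbf{34}, 745--765 (1998)

\bibitem{LY01} Lee, G.M., Yen, N.D.: A result on vector variational inequalities with polyhedral constraint sets. J. Optim. Theory Appl. \textbf{109}, 193--197 (2001)

\bibitem{M77} Megiddo, N.: A monotone complementarity problem with feasible solutions but no complementary solutions. Math. Program. \textbf{12}, 131--132 (1977)

\bibitem{M64} Milnor, J.: On the Betti numbers of real varieties. Proc. Amer. Math. Soc. \textbf{15}, 275--280 (1964)

\bibitem{SSW25} Slot, L., Steurer, D., Wiedmer, M.: Hesse's redemption: efficient convex polynomial programming. arXiv:2511.03440 (2025)

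\bibitem{W83} Warburton, A.R.: Quasiconcave vector maximization: connectedness of the sets of Pareto-optimal and weak Pareto-optimal alternatives. J. Optim. Theory Appl. \textbf{40}, 537--557 (1983)

\bibitem{YY11} Yen, N.D., Yao, J.-C.: Monotone affine vector variational inequalities. Optimization \textbf{60}, 53--68 (2011)

\end{thebibliography}

\end{document}
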